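# A Separation-Free Proof of Duality for the Robust Classification Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust classification model of Takeda, Mitsugi and Kanamori covers several binary classifiers with one max-min problem over the unit sphere. Its main structural theorem identifies that problem with a nearest-point problem, posed either on a convex uncertainty set or on its closed complement. The original proof uses a different duality theorem for each case, together with a sign lemma based on supporting hyperplanes. We give a short proof that needs none of these. One expansion of a squared norm produces the optimal direction in both the convex and the non-convex case. The sign lemma and finite termination of the associated local search follow as corollaries.

## 1. Introduction

Support vector machines, minimax probability machines and Fisher discriminant analysis each select a direction along which two classes are well separated. Takeda et al. (2012; 2013) expressed all three through the *robust classification model* (RCM),

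$$\max_{\|w\|=1} g(w),\qquad g(w):=\min_{x\in\mathcal U}x^\top w. \tag{1}$$

Here $\|\cdot\|$ is the Euclidean norm, and $\mathcal U=\{x_+-x_-\mid x_\pm\in\mathcal U_\pm\}$ is built from a convex uncertainty set for each class.

Their main theorem (Takeda et al., 2012, Theorem 2.2) describes the solutions of (1). When $0\notin\mathcal U$, the constraint can be relaxed to $\|w\|\le1$, and the model finds the point of $\mathcal U$ nearest to the origin. When $0\in\operatorname{int}(\mathcal U)$, it can be relaxed to $\|w\|\ge1$, and the model finds a nearest point of the closed complement $\overline{\mathcal U^c}$. The proof takes the first duality from Luenberger (1969) and the second from Briec (1997).

These dualities occur in several fields. Franchetti and Singer (1980) studied best approximation from sets with convex complement. Hiriart-Urruty (1979) studied the signed distance function, and Guthrie (2023) uses its dual formula in motion planning. Barbero et al. (2015) develop the nearest-point picture for the extended $\nu$-support vector machine.

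Our first contribution is a simpler proof of the theorem. The textbook proof of the projection inequality moves a nearest point *toward* an arbitrary $x\in\mathcal U$ (Luenberger, 1969, Chapter 3). A nearest point of the closed complement can instead be moved *away from* $x$. The same calculation then settles the non-convex case, with one sign changed.

Our second contribution is to reverse the order of deduction. The sign lemma of Takeda et al., and with it the existence of supporting hyperplanes, becomes a consequence of the theorem.

Section 2 contains the complete proof. Section 3 compares it with earlier arguments, Section 4 applies it to local search, and Section 5 concludes.

## 2. Duality for the Robust Classification Model

### 2.1. Problem Settings

Let $\mathcal U\subset\mathbb R^d$, $d\ge1$, be nonempty, compact and convex. We do not require it to have interior points. For $0\notin\operatorname{bd}(\mathcal U)$, define a sign $s$, a set $\mathcal K$ and a relaxed feasible region $\mathcal W$ by

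$$(s,\mathcal K,\mathcal W)=
\begin{cases}
\big(+1,\ \mathcal U,\ \{w\mid\|w\|\le1\}\big)&\text{if }0\notin\mathcal U,\\[2pt]
\big(-1,\ \overline{\mathcal U^c},\ \{w\mid\|w\|\ge1\}\big)&\text{if }0\in\operatorname{int}(\mathcal U).
\end{cases}$$

In both cases $\mathcal K$ is nonempty and closed, and it misses the origin. Hence

$$r:=\min_{x\in\mathcal K}\|x\| \tag{2}$$

is attained and positive. We call the minimizers *nearest points*. For $s=+1$ and $\mathcal U$ as in Section 1, problem (2) is $\min_{x_\pm\in\mathcal U_\pm}\|x_+-x_-\|$ by the definition of $\mathcal U$.

### 2.2. Properties of RCM

Geometrically, an optimal direction points toward a nearest point when the class sets are disjoint, and away from one when they overlap. The next statement contains both halves of Theorem 2.2 of Takeda et al. (2012). It also records that every optimal direction arises in this way.

**Theorem 2.1.** *Suppose that $0\notin\operatorname{bd}(\mathcal U)$. Then RCM (1) and its relaxation $\max_{w\in\mathcal W}g(w)$ both have optimal value $sr$. The optimal solutions of either problem are exactly the vectors $sp/\|p\|$, where $p$ is a nearest point.*

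*Proof.* Fix any nearest point $p$. For $x\in\mathcal U$ and $0<t\le1$, we have

$$p+st(x-p)\in\mathcal K. \tag{3}$$

For $s=+1$, this is convexity. For $s=-1$, take $y\notin\mathcal U$. Then $z=y-t(x-y)$ is also outside $\mathcal U$, since otherwise $y=(z+tx)/(1+t)\in\mathcal U$. Letting $y\to p$ gives (3).

By (2) and (3),

$$r^2\le\|p+st(x-p)\|^2=r^2+2st\,(x^\top p-r^2)+t^2\|x-p\|^2 .$$

Cancel $r^2$, divide by $t$ and let $t\to0$. This gives $s\,x^\top p\ge sr^2$ for all $x\in\mathcal U$, that is,

$$g(sp/r)\ge sr. \tag{4}$$

Conversely, every unit vector $w$ satisfies

$$g(w)\le sr,\quad\text{with equality only if $srw$ is a nearest point.} \tag{5}$$

For $s=+1$, we have $g(w)\le p^\top w\le r$, and equality forces $rw=p$. For $s=-1$, the definition of $g$ gives $\lambda w\notin\mathcal U$ for all $\lambda<g(w)$. Thus $g(w)w\in\mathcal K$, so $|g(w)|\ge r$. As $0\in\mathcal U$ implies $g(w)\le0$, both parts of (5) follow.

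Statements (4) and (5) prove the theorem for (1). Finally, positive homogeneity gives $g(w)\le sr\|w\|\le sr$ for $w\in\mathcal W$, and the last inequality is strict unless $\|w\|=1$. So the relaxation has the same value and the same solutions. □

We can now recover Lemma 2.1 of Takeda et al. (2012), including the boundary case.

**Corollary 2.2.** *The optimal value $v(\mathcal U)$ of (1) is positive, zero or negative exactly when $0\notin\mathcal U$, $0\in\operatorname{bd}(\mathcal U)$ or $0\in\operatorname{int}(\mathcal U)$, respectively.*

*Proof.* The three cases are exclusive and exhaustive, and Theorem 2.1 gives the sign in the first and the last. Suppose that $0\in\operatorname{bd}(\mathcal U)$ and take $a\notin\mathcal U$. The set $\mathcal U-a$ misses $0$ and contains $-a$, so the theorem gives $0<v(\mathcal U-a)\le\|a\|$. Translation by $-a$ changes $g$ by at most $\|a\|$ on the unit sphere. Hence $|v(\mathcal U)|\le2\|a\|$, and we let $a\to0$. □

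In the boundary case, any maximizer of (1) is therefore the normal of a hyperplane supporting $\mathcal U$ at $0$.

### 2.3. Kernel Classifiers

In an infinite-dimensional feature space, the proof of Theorem 2.1 applies unchanged whenever a nearest point exists. The equality of values holds even when none does.

**Proposition 2.3.** *Let $\mathcal U$ be a nonempty, closed, bounded and convex subset of a nonzero real inner product space, with $0\notin\operatorname{bd}(\mathcal U)$. Define $g$ and $r$ by infima. Then $\sup_{\|w\|=1}g(w)=\sup_{w\in\mathcal W}g(w)=sr$.*

*Proof.* The upper bounds follow as before, taking the infimum over $p\in\mathcal U$ when $s=+1$. Choose $p_n\in\mathcal K$ with $\|p_n\|^2\le r^2+n^{-2}$, and let $D$ bound $\|x-p_n\|$ for all $n$ and all $x\in\mathcal U$. The proof of (3) used only $p\in\mathcal K$, so we may apply it to $p_n$ with $t=1/n$. Expanding the square gives $s\langle x-p_n,p_n\rangle\ge-(1+D^2)/(2n)$. Therefore

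$$g\big(sp_n/\|p_n\|\big)\ge s\|p_n\|-\frac{1+D^2}{2nr}\longrightarrow sr. \qquad\square$$

## 3. Relation to Existing Proofs

The shortest earlier argument known to us is the following folklore proof, which already improves on the original. For $0\notin\mathcal U$, it uses the projection inequality, as we do. For $0\in\operatorname{int}(\mathcal U)$, it observes that a nearest point $p$ lies on $\operatorname{bd}(\mathcal U)$ and invokes the supporting hyperplane theorem. This gives a unit vector $u$ with $g(u)=p^\top u\ge-r$. Since $\mathcal U$ contains the ball of radius $r$ about the origin, also $g(u)\le-r$. Equality in the Cauchy–Schwarz inequality then identifies $u$ as $-p/r$.

The substance of that argument is the existence of $u$. Its usual proof approaches $p$ by exterior points, projects each onto $\mathcal U$, and applies the projection inequality. It then normalizes the resulting normals, extracts a convergent subsequence and passes to the limit. Alternatively, one appeals to the Hahn–Banach theorem.

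Our proof omits both the construction of $u$ and its later identification. It checks the candidate $-p/r$ directly, using one convex combination and the calculation that the convex case needs anyway. Table 1 lists the ingredients.

*Table 1.* Ingredients of the three proofs.

| Proof | $0\notin\mathcal U$ | $0\in\operatorname{int}(\mathcal U)$ | Relaxing $\lVert w\rVert=1$ |
|---|---|---|---|
| Takeda et al. (2012) | minimum norm duality | Briec's duality theorem | sign lemma and scaling |
| Folklore | expansion of a square | supporting hyperplane theorem, then identification of the normal | scaling |
| Section 2.2 | expansion of a square | the same expansion | scaling |

Neither the duality nor the elementary fact (3) is new. For $s=-1$, (3) is a form of the line segment principle (Rockafellar, 1970, Theorem 6.1). A similar reversal of directions relates the tangent cones of a sufficiently regular set and of its closed complement (Rockafellar, 1979). What we add is the use of (3) to prove both halves of the RCM theorem at once. The argument needs an inner product, which is the setting of that theorem, and it does not replace the duality results for general norms.

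## 4. Solution Method for RCM

For $0\in\operatorname{int}(\mathcal U)$, Takeda et al. (2012, Algorithm 5.1) use the following local search with tolerance $\epsilon>0$. Given a unit vector $w_k$, choose $\widehat w_k$ to maximize $g(w)$ subject to $w_k^\top w=1$. Stop if $\|\widehat w_k-w_k\|\le\epsilon$, and otherwise update to $w_{k+1}=\widehat w_k/\|\widehat w_k\|$. The maximizer exists because $g$ is continuous and $g(w)\le-r\|w\|$.

Their Theorem 5.2 proves finite termination by summing the improvements in $g$. Taking ratios instead gives an explicit bound.

**Corollary 4.1.** *The search makes at most $2\log(|g(w_0)|/r)/\log(1+\epsilon^2)$ updates.*

*Proof.* The vector $\widehat w_k-w_k$ is orthogonal to $w_k$, so $\|\widehat w_k\|^2>1+\epsilon^2$ at every update. Since $w_k$ is feasible, $g(w_k)\le g(\widehat w_k)<0$. Hence $|g(w_{k+1})|\le|g(w_k)|/\sqrt{1+\epsilon^2}$. After $T$ updates, Theorem 2.1 gives

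$$r\le|g(w_T)|\le|g(w_0)|(1+\epsilon^2)^{-T/2},$$

and taking logarithms proves the bound. □

## 5. Conclusions

The convex and non-convex forms of RCM obey the same first-order inequality at a nearest point, with opposite signs. Together with an elementary upper bound, this inequality determines the optimal value, all optimal directions and the valid relaxation of the norm constraint, without any separation or duality theorem. The computational difference between the two forms lies entirely in finding the nearest point.
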